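\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{float}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\floatstyle{ruled}
\newfloat{program}{thp}{lop}
\floatname{program}{Algorithm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{ex}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\G}{\mathsf{G}}
\newcommand{\GH}{\mathsf{H}}
\newcommand{\GK}{\mathsf{K}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\edg}{\mathsf{E}}
\newcommand{\ind}{\mathcal{I}}
\newcommand{\cls}{\mathcal{P}}
\newcommand{\fcns}{\mathcal{F}}
\newcommand{\smooth}{\mathcal{S}}
\newcommand{\acc}{\mathcal{A}}
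\newcommand{\E}{\mathbb{E}}
\newcommand{\given}{\,|\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\fa}{fa}
\DeclareMathOperator{\nd}{nd}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\nb}{nb}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\ins}{ins}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\score}{score}

\title{Greedy equivalence search under minimal smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy equivalence search (GES) is a standard method for learning a directed acyclic graph from data. Aragam (2024) proved that a test-based version of GES is consistent when every conditional density in the Markov factorization is positive and Lipschitz in all of its arguments. Here, we determine exactly which of these smoothness assumptions can be removed. We allow each conditional density to be merely measurable in some of its arguments, and give a graphical criterion on the choice of these arguments. When the criterion holds, the original score-based GES, with a histogram likelihood and a penalty chosen from the data, recovers the Markov equivalence class almost surely. It does not need to know which arguments are smooth. When the criterion fails, so does every estimator that is consistent for smooth densities. The criterion admits models in which the graph can be learned although some of its conditional independence relations cannot be tested, and we characterize these models as well.
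\end{abstract}

\section{Introduction}
\label{sec:intro}

A directed acyclic graph (DAG) records the conditional independence (CI) relations among a collection of random variables, and \emph{structure learning} is the task of recovering this graph from a sample. Constraint-based methods such as the PC algorithm \citep{spirtes1991} test the relations one at a time. Score-based methods look for a graph that fits the data well; the central example is greedy equivalence search (GES), due to \citet{meek1997} and \citet{chickering2002}. For Gaussian and discrete data, the theory of both approaches is classical. For general continuous data some regularity must be assumed, since without it even one CI relation cannot be tested \citep{shah2020,sutherland2026}. This paper asks how much regularity GES needs.

To describe the setting, let $X=(X_1,\ldots,X_d)$ have distribution $P$, with a density that factorizes over a DAG $\G=(\V,\edg)$:
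\begin{align}
\label{eq:model}
p(x)=\prod_{j=1}^d f_j(x_j\given x_{\pa(j)}).
\end{align}
We call the conditional density $f_j$ the \emph{mechanism} of $j$. We suppose that $\G$ is a perfect map of $P$, and wish to recover its Markov equivalence class from $n$ independent copies of $X$.

\citet[Theorem~5.1]{aragam2024} showed that this is possible when every mechanism is strictly positive and Lipschitz, using a version of GES in which a Bayesian test takes the place of the score. The Lipschitz condition amounts to a list of $d+|\edg|$ assumptions, one for each argument of each mechanism, and they are not equally plausible. Consider the additive noise model
\begin{align}
\label{eq:anm}
X_j=r_j(X_{\pa(j)})+\xi_j \pmod 1,
\end{align}
where the $\xi_j$ are independent and have Lipschitz periodic densities. Smoothness of $f_j$ in $x_j$ is supplied by the noise. Smoothness in $x_{\pa(j)}$ is an assumption on the unknown function $r_j$, and it excludes even a threshold effect. Can it be dropped? More generally, which parts of the list can be dropped?

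We answer this question for every DAG and every part of the list. The answer is the same for GES as for the best possible estimator: a single version of GES remains consistent in every case where any method does.

\subsection{Related work}
\label{sec:related}

\citet{chickering2002} proved the consistency of GES in parametric families, \citet{chickeringmeek2002} identified the composition property as the key to its forward phase, and \citet{nandy2018} treated high-dimensional linear models. Beyond these settings, \citet{huang2018} proposed kernel scores, and \citet{shen2022} replaced the score with a measure of conditional dependence. The closest result to ours is the theorem of \citet{aragam2024} described above. Scores built from histograms are not new \citep[e.g.][]{suzuki2015}, nor is the idea of running GES along a path of penalties \citep{eigenmann2017}. Our rule for selecting a point on this path appears to be new.

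On the constraint-based side, \citet{boeken2024} prove consistency for faithful networks whose mechanisms are uniformly bounded and uniformly equicontinuous. \citet{neykov2021} obtain minimax rates for CI testing under smoothness, and \citet{gao2025} relate the rates of testing and of structure learning. For a single relation between $X$ and $Y$ given $Z$, \citet{boeken2026} show that it is enough for one of the two conditional laws given $Z$ to be regular. This is the closest precedent for partial smoothness that we know of. These guarantees all come from a consistent CI test, whereas ours extends to models in which no such test exists.

Hardness results for CI testing go back to \citet{shah2020}. Pointwise consistency was ruled out by \citet{boeken2026} for finite-precision tests, and by \citet{sutherland2026} for all tests, even with continuous densities. Our converse uses the same analytic tools as the latter paper: oscillating densities with a weak-$*$ limit, and a Baire category argument in the tradition of \citet{dembo1994}. Hardness of testing does not imply hardness of structure learning, however. The oscillations must respect the smoothness that is still assumed, and their limit must have a perfect map of its own. We also borrow ideas from the theory of hidden variables \citep{tian2002,richardson2002,richardson2003,evans2018}, as indicated where they are used.

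\subsection{Overview}

Call an argument of a mechanism \emph{free} if no smoothness is assumed in it. Two mechanisms with a common free argument can both react to digits of that variable that are too fine to be resolved from the sample. These digits then act as a hidden confounder. In Section~\ref{sec:leaks} we define a \emph{leak} to be a chain of such confounders that spoils a CI relation of $\G$, and we single out the leaks that are \emph{fatal}. There are three cases.
\begin{enumerate}
\item If there is no leak, GES with a histogram score and a deterministic penalty is consistent.
\item If there are leaks but none is fatal, some CI relation of $\G$ cannot be tested and every deterministic vanishing penalty fails. GES is nevertheless consistent when the penalty is chosen from the data.
\item If there is a fatal leak, every estimator that is consistent for smooth densities fails.
\end{enumerate}
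See Theorems~\ref{thm:main} and~\ref{thm:fixed} for precise statements. The setting of \citet{aragam2024} is the instance of the first case in which no argument is free. Even there, we remove positivity, allow any prescribed modulus of continuity, use the original score-based algorithm, and obtain almost sure convergence with a nearly exponential error bound. Proofs are given in the appendices.

\section{Preliminaries}
\label{sec:bg}

\paragraph{Notation}
Throughout, $d$ is fixed, $\V=\{1,\ldots,d\}$, and $X$ takes values in $[0,1]^d$. The \emph{family} of $j$ is $\fa(j)=\pa(j)\cup\{j\}$. We write $\An(U)$ for $U$ together with its ancestors, and $\nd(j)$ for the vertices other than $j$ that are not descendants of $j$. These sets refer to $\G$ unless a subscript indicates otherwise. A set $A$ is \emph{ancestral} if $\An(A)=A$. For $x\in[0,1]$, the index of the dyadic cell of $x$ at resolution $\ell$ is $[x]_\ell=\min(\lfloor 2^\ell x\rfloor,2^\ell-1)$. Kullback--Leibler divergence is denoted by $\KL$.

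\subsection{Graphical models}

A \emph{triple} $\theta=(u,y\given S)$ consists of two distinct vertices of $\V$, in either order, and a set $S\subset\V\setminus\{u,y\}$. Let $\ind(P)$ be the set of triples such that $X_u$ and $X_y$ are independent given $X_S$. For a DAG $\GK$ whose vertex set contains $\V$, let $\ind(\GK)$ be the set of triples in $\V$ that are $d$-separated in $\GK$. Triples determine the corresponding relations between sets of vertices. We call $\G$ a \emph{perfect map} of $P$ if $\ind(\G)=\ind(P)$, and write $\G\approx\GH$ for Markov equivalence, i.e. $\ind(\G)=\ind(\GH)$. We use the following known results.

\begin{fact}[\citealp{verma1990,lauritzen1996,shachter1998}]
\label{fact:dsep}
In any DAG:
\begin{enumerate}[(a)]
\item $u$ and $y$ are $d$-connected given $S$ if and only if some walk between them, possibly with repeated vertices, has all of its colliders in $S$ and all of its non-colliders outside $S$.
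\item $u$ and $y$ are $d$-separated given $S$ if and only if $S$ separates them in the moral graph of $\An(\{u,y\}\cup S)$.
\item $d$-separation satisfies the semi-graphoid axioms, as does conditional independence. It also satisfies composition: if $S$ separates $y$ from each element of $B$, it separates $y$ from $B$.
\item Fix a topological order. If a semi-graphoid makes each vertex independent of its other predecessors given its parents, then it contains every $d$-separation of the DAG.
\end{enumerate}
\end{fact}

\begin{fact}[{\citealp[Theorem~4]{chickering2002}}]
\label{fact:meek}
If $\G$ and $\GH$ are DAGs on $\V$ with $\ind(\GH)\subset\ind(\G)$, then there is a sequence of DAGs from $\G$ to $\GH$ in which each step reverses a covered edge or adds an edge. Here $u\to y$ is covered if $\pa(y)=\fa(u)$. Steps of the first kind preserve $\ind$, and steps of the second kind strictly shrink it.
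\end{fact}

\begin{fact}[\citealp{meek1997}; see also \citealp{boeken2024}]
\label{fact:binary}
Every DAG is a perfect map of a strictly positive distribution on binary variables.
\end{fact}

\subsection{Function spaces and smoothness}
\label{sec:smooth}

The densities in \eqref{eq:model} are taken with respect to a product probability measure $\mu=\mu_1\otimes\cdots\otimes\mu_d$. This measure need not be known, so the variables may be continuous, discrete or mixed.

\begin{defn}
A \emph{pattern} on $\G$ is a list $R=(R_1,\ldots,R_d)$ with $R_j\subset\fa(j)$. The elements of $R_j$ are the \emph{free} arguments of $f_j$, and those of $\fa(j)\setminus R_j$ are its \emph{regular} arguments.
\end{defn}

We measure smoothness by the information lost in rounding the regular arguments:
\begin{align}
\label{eq:omega}
\omega_j(\ell):=\inf_{g}\ \E_P\log\frac{f_j(X_j\given X_{\pa(j)})}{g(X_j\given X_{\pa(j)})}.
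\end{align}
The infimum is over conditional densities $g$ that depend on each regular argument $x_k$ only through $[x_k]_\ell$. Their dependence on the free arguments is unrestricted. Fix a \emph{tolerance} sequence $\tau_\ell\to0$ with $1/\ell\le\tau_\ell\le1$; the default is $\tau_\ell=1/\ell$. Our assumptions are the following:
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $P$ has finite multi-information, i.e. $\KL(P\,\|\,P_1\otimes\cdots\otimes P_d)<\infty$, where $P_j$ is the law of $X_j$.
\item\label{A2} $\omega_j(\ell)=o(\tau_\ell)$ as $\ell\to\infty$, for every $j$.
\end{enumerate}
Let $\cls(\G,R)$ be the class of distributions \eqref{eq:model} that have $\G$ as a perfect map and satisfy \ref{A1}--\ref{A2}. The usual smoothness conditions imply these assumptions.

\begin{lemma}
\label{lem:modulus}
Suppose that each $f_j$ is bounded, and that $|f_j(x)-f_j(x')|\le w(h)$ whenever $x$ and $x'$ agree on $R_j$ and differ by at most $h$ in every other coordinate. Then \ref{A1} holds and $\omega_j(\ell)\le w(2^{-\ell})$.
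\end{lemma}

The default tolerance therefore covers all H\"older exponents and constants at once. Any other modulus $w(h)\to0$ is covered by a tolerance that is eventually at least $w(2^{-\ell})^{1/2}$.

The converse results hold already in a much smaller space. Take $\mu$ to be Lebesgue measure. Let $\fcns(\G,R)$ consist of the lists $f=(f_1,\ldots,f_d)$ of strictly positive, continuous mechanisms whose partial derivatives of all orders in the regular arguments exist and are continuous on the closed cube. We give it the topology of uniform convergence of the mechanisms and of each of these derivatives. It is an open subset of a closed affine subspace of a Fr\'echet space, and hence a Baire space. Write $P_f$ for the distribution \eqref{eq:model}, which satisfies \ref{A1}--\ref{A2} by Lemma~\ref{lem:modulus}.

We say that a property holds for \emph{typical} $P\in\cls(\G,R)$ if, for all $f$ in a countable intersection of dense open subsets of $\fcns(\G,R)$, the distribution $P_f$ lies in $\cls(\G,R)$ and has the property. In particular, such distributions exist.

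\subsection{Links and leaks}
\label{sec:leaks}

Two distinct vertices $j$ and $j'$ are \emph{linked} if $R_j\cap R_{j'}\ne\emptyset$.

\begin{defn}
\label{defn:leak}
Let $t\in\nd(y)$ satisfy $\fa(t)\not\subset\pa(y)$. A \emph{leak} from $y$ to $t$ is a sequence $y=j_0,j_1,\ldots,j_m=t$ in which consecutive vertices are linked and $\fa(j_i)\subset\pa(y)$ for $0<i<m$. The leak is \emph{fatal} if
\[
t\in\An(y)\qquad\text{or}\qquad\pa(t)\subset\pa(y).
\]
\end{defn}

Whether $(\G,R)$ has a leak, or a fatal leak, can be decided with one graph search from each vertex $y$.

\begin{ex}
If every variable is free in at most one mechanism, there are no links and hence no leaks, whatever the DAG. For instance, $R_j=\{j\}$ requires no smoothness of any $f_j$ in its own variable.
\end{ex}

\begin{ex}
In the chain $1\to2\to3$, let the variable $2$ be free in both $f_2$ and $f_3$. Then there is a fatal leak from $3$ to $2$. The fork $1\leftarrow2\to3$ has a fatal leak when $2$ is free in both $f_1$ and $f_3$.
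\end{ex}

\begin{ex}
\label{ex:layer}
Let $R_j=\pa(j)$ for all $j$, as in model \eqref{eq:anm} with arbitrary measurable $r_j$. Suppose that $\G$ is layered, so that each edge goes from one layer to the next. Two vertices are linked when they share a parent, and they then lie in the same layer. Hence the leaks are exactly the ordered pairs of vertices with a common parent. There is no fatal leak if and only if no nonempty parent set is contained in the parent set of another vertex. For instance,
\[
1\to4\leftarrow2\to5\leftarrow3
\]
has leaks between $4$ and $5$, and neither of them is fatal.
\end{ex}

\section{Greedy equivalence search}
\label{sec:ges}

This section defines the estimator and gives deterministic conditions under which it is correct. These conditions are verified in Section~\ref{sec:hist}.

\subsection{Original GES}

Fix a resolution $\ell$ and put $C_j=[X_j]_\ell$. Let $\wh{\Ent}(A)$ be the entropy of the empirical distribution of $C_A$. For a penalty $\lambda>0$, define
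\begin{align}
\label{eq:score}
\score_\lambda(\GH):=-\sum_{j=1}^d\Big\{\wh{\Ent}(\fa_\GH(j))-\wh{\Ent}(\pa_\GH(j))+\lambda\,|\pa_\GH(j)|\Big\}.
\end{align}
This is the maximized average log-likelihood of the rounded data, less $\lambda$ for each edge. It is decomposable, and it is unchanged by reversing a covered edge, so it is constant on Markov equivalence classes by Fact~\ref{fact:meek}. Adding an edge $u\to y$ at a vertex $y$ with parent set $S$ changes the score by $\wh J(u,y\given S)-\lambda$, where
\[
\wh J(u,y\given S):=\wh{\Ent}(S\cup\{u\})+\wh{\Ent}(S\cup\{y\})-\wh{\Ent}(S\cup\{u,y\})-\wh{\Ent}(S)
\]
is the empirical conditional mutual information.

Let $\nb_+(\GH)$ and $\nb_-(\GH)$ be the sets of DAGs obtained by adding and by deleting, respectively, one edge in some $\GH'\approx\GH$. Starting from the empty graph, GES moves to a neighbour in $\nb_+$ of strictly higher score for as long as one exists, and then does the same with $\nb_-$. We denote its output by $\wh\G_\lambda$. Our results hold for any measurable rule for choosing among improving neighbours. This includes taking the best one, as in \citet{chickering2002}, and taking the first one found, as in \citet{aragam2024}.

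The next lemma restates the arguments of \citet{chickering2002} and \citet{chickeringmeek2002} in the form we need.

\begin{lemma}
\label{lem:ges}
Let $\GK$ be a DAG whose vertex set contains $\V$, and suppose that $\wh J(\theta)>\lambda$ for all $\theta\notin\ind(\GK)$.
\begin{enumerate}[(a)]
\item Then $\ind(\wh\G_\lambda)\subset\ind(\GK)$.
\item If also $\GK$ has vertex set $\V$ and $\wh J(\theta)<\lambda$ for all $\theta\in\ind(\GK)$, then $\wh\G_\lambda\approx\GK$.
\end{enumerate}
\end{lemma}

\subsection{Core relations}

Part (b) requires every relation of the true graph to be recognized at level $\lambda$. For a deterministic $\lambda\to0$, this is too much to ask in the presence of a leak. We will rely on a smaller set of relations.

\begin{defn}
The \emph{core} of $\G$ is
\[
\core(\G):=\big\{(u,y\given\pa(y)):\ u\notin\fa(y),\text{ and }u\in\An(y)\text{ or }\pa(u)\subset\pa(y)\big\}.
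\]
\end{defn}

In both cases $u\in\nd(y)$, because a descendant of $y$ has a parent that is $y$ or a descendant of $y$. Hence $\core(\G)\subset\ind(\G)$. The usual way to verify the Markov property uses one relation for every nonadjacent pair \citep[e.g.][]{zhang2024}. The core can omit pairs altogether, such as the pair $4,5$ in Example~\ref{ex:layer}. It is still enough to exclude every larger DAG model.

\begin{lemma}
\label{lem:core}
If $\G$ and $\GH$ are DAGs on $\V$ and $\core(\G)\subset\ind(\GH)\subset\ind(\G)$, then $\GH\approx\G$.
\end{lemma}

\subsection{Choosing the penalty}

The triples that GES evaluates in order to score $\nb_+(\GH)$ are
\[
\ins(\GH):=\big\{(u,y\given\pa_{\GH'}(y)):\ \GH'\approx\GH,\ u\in\nd_{\GH'}(y)\setminus\pa_{\GH'}(y)\big\}.
\]
Algorithm~\ref{alg} runs GES on a geometric grid of penalties and records the insertions whose gain in likelihood is negligible. It then selects the smallest penalty whose output accounts for all of them. It uses at most $1+\log_2(1/\tau)$ runs of GES and one further scan of $\nb_+$ at each output.

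\begin{program}[t]
\textbf{Input:} data, resolution $\ell$, tolerance $\tau\in(0,1]$.
\begin{enumerate}
\item For each $\lambda\in\Lambda:=\{\tau,2\tau,4\tau,\ldots\}\cap(0,1]$, run GES with the score \eqref{eq:score} to obtain $\wh\G_\lambda$.
\item Let $\acc$ be the set of $\theta\in\bigcup_{\lambda\in\Lambda}\ins(\wh\G_\lambda)$ with $\wh J(\theta)\le\tau$.
\item Let $\wh\lambda$ be the smallest $\lambda\in\Lambda$ with $\acc\subset\ind(\wh\G_\lambda)$, or $\tau$ if there is none.
\end{enumerate}
\textbf{Output:} $\wh\G:=\wh\G_{\wh\lambda}$.
\caption{GES with a data-driven penalty.}
\label{alg}
\end{program}

\begin{prop}
\label{prop:alg}
Suppose that for some $\Delta\in[\tau,1]$,
\[
\wh J>\Delta\ \text{ outside }\ind(\G),\qquad
\wh J\le\Delta/2\ \text{ on }\ind(\G),\qquad
\wh J\le\tau\ \text{ on }\core(\G).
\]
Then Algorithm~\ref{alg} returns $\wh\G\approx\G$.
\end{prop}

Only the core relations must fall below the known level $\tau$. For the others, convergence to zero at an arbitrarily slow rate will suffice.

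\section{Model selection with histograms}
\label{sec:hist}

Let $J_\ell(u,y\given S)$ be the conditional mutual information of $C_u$ and $C_y$ given $C_S$ under $P$. We first compare $\wh J$ with $J_\ell$, then bound $J_\ell$ on the relations of $\G$, and finally show what goes wrong at a leak.

\subsection{Estimation error}

The following facts are standard and involve no smoothness. Part (a) uses the concentration argument of \citet{antos2001}.

\begin{lemma}
\label{lem:est}
\begin{enumerate}[(a)]
\item For every $P$, $n\ge3$ and $\delta>0$,
\[
\Pr\Big(\max_\theta|\wh J(\theta)-J_\ell(\theta)|>4\delta+\frac{4\cdot2^{\ell d}}{n}\Big)\le2^{d+1}\exp\Big(-\frac{n\delta^2}{2\log^2n}\Big).
\]
\item Under \ref{A1}, $J_\ell(\theta)$ converges as $\ell\to\infty$ to a finite limit $J(\theta)\ge0$, and $J(\theta)=0$ if and only if $\theta\in\ind(P)$.
\end{enumerate}
\end{lemma}

\subsection{Discretization error}

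Rounding a conditioning variable generally destroys conditional independence, and Lemma~\ref{lem:est}(b) gives no rate at which it is restored. The next result gives a rate that does not depend on how the mechanisms vary with their free arguments.

\begin{prop}
\label{prop:disc}
Let $P$ factorize as in \eqref{eq:model}. If $(\G,R)$ has no fatal leak, then
\begin{align}
\label{eq:disc}
J_\ell(\theta)\le\sum_{j=1}^d\omega_j(\ell)
\end{align}
for all $\theta\in\core(\G)$. If $(\G,R)$ has no leak, then \eqref{eq:disc} holds for all $\theta\in\ind(\G)$.
\end{prop}

The proof integrates out the position of $X$ within its cell. The result factorizes over groups of linked mechanisms, just as a model with hidden variables factorizes over its districts \citep{tian2002,richardson2003}.

\subsection{Model separation}

Conversely, a leak allows the model to imitate a hidden confounder. Given a leak from $y$ to $t$, let $\G^+$ be $\G$ with an additional vertex $0$ and edges $t\leftarrow0\to y$. Recall that $\ind(\G^+)$ contains only triples in $\V$.

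\begin{prop}
\label{prop:imitate}
Suppose that $(\G,R)$ has a leak from $y$ to $t$. Let $\varphi_n$ be measurable functions of $n$ observations, with values in $[0,1]$. Suppose that $\E_Q\varphi_n\to0$ for every $Q$ that has a strictly positive polynomial density and satisfies $\ind(Q)=\ind(\G^+)$. Then $\liminf_n\E_P\varphi_n=0$ for typical $P\in\cls(\G,R)$.
\end{prop}

A structure learning method is only required to behave well at $Q$ if $Q$ has a perfect map on $\V$. This is what a fatal leak provides.

\begin{lemma}
\label{lem:plus}
Suppose that $(\G,R)$ has a leak from $y$ to $t$.
\begin{enumerate}[(a)]
\item Some triple $(u,y\given\pa(y))$ belongs to $\ind(\G)\setminus\ind(\G^+)$.
\item If the leak is fatal, then $\ind(\G^+)=\ind(\G^\dagger)$, where $\G^\dagger$ is the DAG on $\V$ obtained from $\G$ by making every element of $\fa(t)$ a parent of $y$.
\end{enumerate}
\end{lemma}

Part (b) can also be derived from the theory of ancestral graphs \citep{richardson2002}; we give a direct proof.

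\section{Structure consistency}
\label{sec:struct}

From now on we take
\[
\ell=\ell_n:=\lceil(\log n)^{1/3}\rceil,\qquad\tau=\tau_{\ell_n},
\]
and let $\wh\G$ be the output of Algorithm~\ref{alg}. These choices do not depend on $\G$, $R$ or $\mu$. Let $\smooth$ be the class of distributions on $[0,1]^d$ that have a strictly positive polynomial density and a perfect map on $\V$. An estimator $\wt\G$, possibly randomized, is \emph{consistent on} $\smooth$ if $\Pr_Q(\ind(\wt\G)=\ind(Q))\to1$ for each $Q\in\smooth$. Members of $\smooth$ have positive Lipschitz mechanisms, so this asks for less than the guarantee of \citet{aragam2024}.

\begin{thm}
\label{thm:main}
Let $\G$ be any DAG and $R$ any pattern on $\G$.
\begin{enumerate}[(a)]
\item If $(\G,R)$ has no fatal leak, then for every $P\in\cls(\G,R)$ and all sufficiently large $n$,
\begin{align}
\label{eq:main}
\Pr\big(\ind(\wh\G)\ne\ind(P)\big)\le\exp(-n/\log^3n).
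\end{align}
In particular, almost surely $\wh\G$ is a perfect map of $P$ for all but finitely many $n$.
\item If $(\G,R)$ has a fatal leak, then every estimator $\wt\G$ that is consistent on $\smooth$ satisfies
\[
\liminf_{n\to\infty}\Pr\big(\ind(\wt\G)=\ind(P)\big)=0\qquad\text{for typical }P\in\cls(\G,R).
\]
\end{enumerate}
\end{thm}

We make three comments on this result:
\begin{itemize}
\item One estimator works simultaneously for all pairs $(\G,R)$ without a fatal leak. By (b), no further pair can be added, even by an estimator designed for that pair. This is the sense in which the smoothness assumptions are minimal.
\item The dividing line does not depend on the degree of smoothness. Part (a) allows mechanisms that are only measurable in their free arguments and have a very weak modulus in the others. Part (b) uses mechanisms that are positive, continuous in all arguments, and infinitely differentiable in the regular ones.
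\item The right side of \eqref{eq:main} cannot be replaced by $e^{-cn}$, even with $c$ depending on $P$. If $P\in\smooth$ satisfies at least one CI relation, then every estimator that is consistent on $\smooth$ has error probability at least $e^{-o(n)}$ at $P$ (Appendix~\ref{app:main}).
\end{itemize}

The second theorem identifies when the data-driven penalty is needed.

\begin{thm}
\label{thm:fixed}
Let $\G$ be any DAG and $R$ any pattern on $\G$.
\begin{enumerate}[(a)]
\item Suppose that $(\G,R)$ has no leak, and let $P\in\cls(\G,R)$. For all sufficiently large $n$, with probability at least $1-\exp(-n/\log^3n)$, we have $\{\theta:\wh J(\theta)<\tau\}=\ind(P)$ and $\wh\G_\tau\approx\G$.
\item Suppose that $(\G,R)$ has a leak. For every deterministic positive sequence $\lambda_n\to0$,
\[
\liminf_{n\to\infty}\Pr(\wh\G_{\lambda_n}\approx\G)=0\qquad\text{for typical }P\in\cls(\G,R).
\]
Moreover, there is a relation $\theta\in\ind(\G)$ with the following property. If a test of $\theta$ has power tending to one against each strictly positive polynomial density that violates $\theta$, then its type~I error has limit superior one for typical $P\in\cls(\G,R)$.
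\end{enumerate}
\end{thm}

We can now return to model \eqref{eq:anm}. Suppose that its perfect map is layered, and that no nonempty parent set is contained in that of another vertex. By Example~\ref{ex:layer}, Algorithm~\ref{alg} is consistent for arbitrary measurable functions $r_j$. All $|\edg|$ smoothness assumptions on the parents can be dropped.

\begin{remark}
We assume throughout that a perfect map exists, as the conclusion of \citet[Theorem~5.1]{aragam2024} also requires. Some condition of this kind is needed. The density $1+\frac12\prod_{j=1}^3\cos(2\pi x_j)$ has independent pairs, so a locally consistent forward phase stays at the empty graph, although the three variables are dependent.
\end{remark}

\section{Discussion}
\label{sec:disc}

Among smoothness assumptions that are imposed on the Markov factorization one argument at a time, we have identified those under which a DAG can be learned, and shown that GES succeeds under all of them. They are strictly weaker than the assumptions needed to test the CI relations of the DAG. The reason is that the spurious dependence created by a nonfatal leak cannot be absorbed into a larger DAG without giving up a relation that the data support.

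Our results are pointwise, and the sample size at which \eqref{eq:main} takes effect depends on $P$. We have not addressed signals that shrink with $n$ or a growing number of variables, and the slowly growing resolution was chosen for generality rather than for finite-sample performance. We also do not know whether the Dirichlet mixture test of \citet{aragam2024} can be used in place of the histogram score under our assumptions.

\appendix

\section{Proofs for Section~\ref{sec:ges}}

\begin{proof}[Proof of Lemma~\ref{lem:ges}]
(a) Let $\GH$ be the graph at the end of the forward phase. For $u\in\nd_\GH(y)\setminus\pa_\GH(y)$, adding $u\to y$ does not improve the score. Hence $\wh J(u,y\given\pa_\GH(y))\le\lambda$, and this triple is in $\ind(\GK)$. Composition and Fact~\ref{fact:dsep}(d) give $\ind(\GH)\subset\ind(\GK)$.

Each backward step preserves this inclusion. Suppose that it deletes $u\to y$ from $\GH'\approx\GH$. Put $S=\pa_{\GH'}(y)\setminus\{u\}$, fix a topological order of $\GH'$, and let $B$ be the set of predecessors of $y$ outside $\pa_{\GH'}(y)$. In $\GK$, the set $S\cup\{u\}$ separates $y$ from $B$. The score improves, so $\wh J(u,y\given S)<\lambda$, and $S$ separates $y$ from $u$ in $\GK$. By contraction, $S$ separates $y$ from $B\cup\{u\}$. The other parent sets are unchanged, so Fact~\ref{fact:dsep}(d) applies to the new graph.

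(b) Suppose that $\ind(\wh\G_\lambda)\subsetneq\ind(\GK)$. In the sequence from $\GK$ to $\wh\G_\lambda$ given by Fact~\ref{fact:meek}, consider the last addition, say of $u\to y$ to $\GH_0$. Then $\GH_0\in\nb_-(\wh\G_\lambda)$ and $(u,y\given\pa_{\GH_0}(y))\in\ind(\GH_0)\subset\ind(\GK)$. Thus $\GH_0$ has a strictly higher score than $\wh\G_\lambda$, and the backward phase would not have stopped.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Call a nonempty set $W\subset\V$ \emph{tight} in a DAG if $W\subset\fa(y)$ for some $y\in W$. These are the sets recorded by the characteristic imset of \citet{studeny2010}. We have
\begin{align}
\label{eq:tight}
W\text{ is tight}\iff\text{no two distinct }i,j\in W\text{ are $d$-separated by a set }S\supset W\setminus\{i,j\}.
\end{align}
Indeed, if $y\in W\subset\fa(y)$, then $i$ and $j$ are adjacent or are both parents of $y\in S$. If $W$ is not tight, let $y$ be its last element in a topological order and choose $i\in W\setminus\fa(y)$. The other predecessors of $y$ separate $i$ from $y$. This proves \eqref{eq:tight}. In particular, equivalent DAGs have the same tight sets.

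Suppose that $\ind(\GH)\subsetneq\ind(\G)$. In the sequence from $\G$ to $\GH$ given by Fact~\ref{fact:meek}, the first addition inserts an edge $a\to b$ into some $\G'\approx\G$. Call the resulting DAG $\GH_1$. Then $\core(\G)\subset\ind(\GH)\subset\ind(\GH_1)$. Put
\[
F=\fa_{\G'}(b),\qquad W=F\cup\{a\}.
\]
The set $W$ is tight in $\GH_1$. It is not tight in $\G'$, or in $\G$, because $\pa_{\G'}(b)$ separates $a$ from $b$ in $\G'$. The set $F$ is tight in $\G'$ and therefore in $\G$, so there is $y\in F$ with $F\subset\fa_\G(y)$. Since $W$ is not tight in $\G$, we have $a\notin\fa_\G(y)$. In the rest of the proof, parents and ancestors refer to $\G$ unless indicated otherwise.

\emph{Case 1: $a$ is a descendant of $y$.} Then $W\subset\An(a)$. Since $W$ is not tight in $\G$, there is $i\in W\setminus\fa(a)$. The core contains $(u,a\given\pa(a))$ for every $u\in\An(a)\setminus\fa(a)$. By composition and weak union in $\GH_1$, the set $\An(a)\setminus\{i,a\}$ separates $i$ from $a$ in $\GH_1$. By \eqref{eq:tight}, this contradicts the tightness of $W$ in $\GH_1$.

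\emph{Case 2: $a\in\nd(y)$.} Put $S=\pa(y)$, so that $a\notin S$. Starting at $a$, move to a parent outside $S$ for as long as one exists. This process ends at a vertex $u\notin S$ with $\pa(u)\subset S$, and $u\ne y$ because $a\in\nd(y)$. Hence $(u,y\given S)\in\core(\G)$.

The directed path from $u$ to $a$ avoids $S$. Therefore either $u=a$, or $u$ and $a$ are $d$-connected given $S$ in $\G$, hence in $\G'$, and hence in $\GH_1$. Take a walk from $u$ to $a$ in $\GH_1$ as in Fact~\ref{fact:dsep}(a), of length zero if $u=a$. If $b=y$, append the edge $a\to y$. If $b\ne y$, then $b\in F\setminus\{y\}\subset S$ and $y\in F\setminus\{b\}=\pa_{\G'}(b)$, and we append $a\to b\leftarrow y$. In both cases the appended edge points out of $a\notin S$, so the extended walk connects $u$ and $y$ given $S$ in $\GH_1$. This contradicts $\core(\G)\subset\ind(\GH_1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
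The grid contains a point $\lambda^*\in(\Delta/2,\Delta]$, and $\wh\G_{\lambda^*}\approx\G$ by Lemma~\ref{lem:ges}(b). Hence $\core(\G)\subset\ins(\wh\G_{\lambda^*})$, and the third hypothesis gives $\core(\G)\subset\acc$. The first hypothesis and $\tau\le\Delta$ give $\acc\subset\ind(\G)$. Thus $\lambda^*$ passes the check in step~3, so $\wh\lambda\le\lambda^*\le\Delta$ and $\acc\subset\ind(\wh\G)$. By Lemma~\ref{lem:ges}(a), $\ind(\wh\G)\subset\ind(\G)$. Altogether,
\[
\core(\G)\subset\acc\subset\ind(\wh\G)\subset\ind(\G),
\]
and Lemma~\ref{lem:core} completes the proof.
\end{proof}

\section{Approximation and estimation}

\begin{proof}[Proof of Lemma~\ref{lem:modulus}]
The multi-information equals $\KL(P\|\mu)-\sum_j\KL(P_j\|\mu_j)$, which is at most $\log\sup p$. This gives \ref{A1}. Let $\bar f_j$ be obtained by averaging $f_j$ over the cell of each regular argument $x_k$, with respect to $\mu_k$ conditioned on that cell. On a null cell, use any probability measure on the cell. Then $\bar f_j$ is a conditional density and $f_j\le\bar f_j+w$, where $w=w(2^{-\ell})$. The conditional density $g=(\bar f_j+w)/(1+w)$ is allowed in \eqref{eq:omega} and satisfies $f_j\le(1+w)g$. Hence $\omega_j(\ell)\le\log(1+w)\le w$.
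\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
(a) Fix $A\subset\V$. Let $\pi$ and $\wh\pi$ be the true and empirical laws of $C_A$, and let $\Ent(A)$ be the entropy of $\pi$. Then
\[
0\le\Ent(A)-\E\,\wh{\Ent}(A)=\E\KL(\wh\pi\|\pi)\le\E\,\chi^2(\wh\pi\|\pi)\le2^{\ell d}/n.
\]
By concavity, $-x\log x$ changes by at most $(\log n)/n$ between consecutive multiples of $1/n$ in $[0,1]$ when $n\ge3$. Replacing one observation therefore changes $\wh{\Ent}(A)$ by at most $2(\log n)/n$. By the bounded differences inequality, $\wh{\Ent}(A)$ differs from its mean by more than $\delta$ with probability at most $2\exp(-n\delta^2/(2\log^2n))$. Take a union bound over $A$, and note that each $\wh J(\theta)$ involves four entropies.

(b) Let $M(A)=\KL(P_A\|\bigotimes_{j\in A}P_j)$, and let $M_\ell(A)$ be the same quantity for $C_A$. Then $M(A)\le M(\V)<\infty$. Divergence is the limit of its restrictions to an increasing, generating sequence of finite partitions \citep{gray2011}, so $M_\ell(A)\to M(A)$. Now
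\[
J_\ell(u,y\given S)=M_\ell(S\cup\{u,y\})+M_\ell(S)-M_\ell(S\cup\{u\})-M_\ell(S\cup\{y\}),
\]
which converges to the same expression in $M$. For a distribution with finite multi-information, that expression is nonnegative and vanishes exactly when the CI relation holds \citep[Corollary~2.2]{studeny2005}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:disc}]
Let $g_1,\ldots,g_d$ be conditional densities allowed in \eqref{eq:omega}, and let $Q$ have density $\prod_jg_j$.

\emph{Step 1: factorization.} Let $A$ be an ancestral set with $y\in A\subset\{y\}\cup\nd(y)$, and suppose that there is no leak from $y$ to a vertex of $A$. We claim that
\begin{align}
\label{eq:claim}
\text{under }Q,\quad C_y\text{ is independent of }C_{A\setminus\fa(y)}\text{ given }C_{\pa(y)}.
\end{align}
Let $D$ consist of $y$ and the vertices that can be reached from $y$ by links within $A$. Every $j\in D\setminus\{y\}$ satisfies $\fa(j)\subset\pa(y)$. Otherwise, following a simple path of links from $y$ up to the first vertex that violates this inclusion would give a leak. By the definition of $D$, the sets $\bigcup_{j\in D}R_j$ and $\bigcup_{j\in A\setminus D}R_j$ are disjoint.

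Since $A$ is ancestral, $X_A$ has density $\prod_{j\in A}g_j$ under $Q$. Fix cells $c=(c_k)_{k\in A}$, and let $\E_c$ denote integration against the product of the measures $\mu_k(\cdot\given c_k)$, chosen arbitrarily on null cells. On this product of cells, each $g_j$ is a function of its free arguments alone. The products over $D$ and over $A\setminus D$ thus depend on disjoint sets of coordinates, and Tonelli's theorem gives
\[
Q(C_A=c)=\Big\{\mu_y(c_y)\,\E_c\prod_{j\in D}g_j\Big\}\Big\{\prod_{k\in A\setminus\{y\}}\mu_k(c_k)\ \E_c\prod_{j\in A\setminus D}g_j\Big\}.
\]
(If one factor is infinite then the other is zero, and the infinite value can be replaced by zero.) The first factor depends only on $c_{\fa(y)}$. The second does not depend on $c_y$, because $y$ has no child in $A$. This proves \eqref{eq:claim}.

\emph{Step 2: the relations that survive.} Suppose that there is no fatal leak, and let $(u,y\given\pa(y))\in\core(\G)$. The set $A=\An(y)\cup\{u\}$ is ancestral and is contained in $\{y\}\cup\nd(y)$. Any leak from $y$ to a vertex of $A$ would be fatal. So \eqref{eq:claim} shows that this triple holds for $C$ under $Q$.

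If there is no leak at all, fix a topological order and apply \eqref{eq:claim} to each $y$, with $A$ consisting of $y$ and its predecessors. By Fact~\ref{fact:dsep}(d), every triple in $\ind(\G)$ holds for $C$ under $Q$.

\emph{Step 3: from $Q$ to $P$.} Let $\theta=(u,y\given S)$ hold for $C$ under $Q$. Write $\pi$ and $\rho$ for the laws of $(C_u,C_y,C_S)$ under $P$ and $Q$, and put $\pi^\circ(c)=\pi(c_S)\pi(c_u\given c_S)\pi(c_y\given c_S)$. Both $\pi^\circ$ and $\rho$ satisfy $\theta$, and $\pi^\circ$ has the same margins as $\pi$ on $S\cup\{u\}$ and $S\cup\{y\}$. Hence $\KL(\pi\|\rho)=\KL(\pi\|\pi^\circ)+\KL(\pi^\circ\|\rho)$. Together with data processing, this gives
\[
J_\ell(\theta)=\KL(\pi\|\pi^\circ)\le\KL(\pi\|\rho)\le\KL(P\|Q)=\sum_j\E_P\log\frac{f_j}{g_j}.
\]
Taking the infimum over $g_1,\ldots,g_d$ proves \eqref{eq:disc}.
\end{proof}

\section{Imitating a hidden confounder}
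\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:imitate}]
Take a shortest leak $y=j_0,\ldots,j_m=t$ from $y$ to $t$, and choose $k_i\in R_{j_{i-1}}\cap R_{j_i}$ for $1\le i\le m$. By minimality, the $j_i$ are distinct. So are the $k_i$: if $k_i=k_{i'}$ with $i<i'$, then $j_{i-1}$ and $j_{i'}$ are linked and the leak can be shortened. Put $T=\{j_0,\ldots,j_m\}$.

Call a bounded function of $x_{\fa(j)}$ \emph{normalized} if its integral over $x_j$ is identically one, and \emph{centred} if this integral is identically zero. For a bounded function $q$ on the cube, let $q_A$ be its integral over the coordinates outside $A$. For $\theta=(u,v\given S)$ put
\[
\Phi_\theta(q):=\int\big(q_{S\cup\{u,v\}}\,q_S-q_{S\cup\{u\}}\,q_{S\cup\{v\}}\big)^2\,dx.
\]
A density $q$ satisfies $\theta$ if and only if $\Phi_\theta(q)=0$.

\emph{Step 1: a family of confounded densities.} Given normalized $(f_j)_{j\in\V}$ and centred $(h_j)_{j\in T}$, define
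\[
q_{f,h}:=\prod_{j\in\V}f_j+\prod_{j\in T}h_j\prod_{j\notin T}f_j.
\]
Product perturbations of this kind are used by \citet{evans2018} to study margins of discrete networks. If the $f_j$ are bounded away from zero, put
\begin{align}
\label{eq:htilde}
\wt h:=h_y\prod_{0<i<m}\frac{h_{j_i}}{f_{j_i}}.
\end{align}
Since $\fa(j_i)\subset\pa(y)$ for $0<i<m$, this is a centred function of $x_{\fa(y)}$. For any random variable $Z$ with mean zero and variance one,
\begin{align}
\label{eq:latent}
q_{f,h}=\E\big[(f_t+Zh_t)(f_y+Z\wt h)\big]\prod_{j\ne t,y}f_j.
\end{align}
Suppose that $|h_j|<f_j$ for all $j\in T$, so that also $|\wt h|<f_y$. Taking $Z$ uniform on $\{-1,1\}$ exhibits $q_{f,h}$ as the margin of a positive density that factorizes over $\G^+$. In this case $q_{f,h}$ is a strictly positive density satisfying every relation in $\ind(\G^+)$.

\emph{Step 2: polynomial witnesses.} We claim that there are normalized polynomials $f_j^\circ$ and centred polynomials $h_j^\circ$ such that
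\begin{align}
\label{eq:witness}
\Phi_\theta(q_{f^\circ,h^\circ})>0\qquad\text{for all }\theta\notin\ind(\G^+).
\end{align}
By Fact~\ref{fact:binary}, there are binary variables $B_0,\ldots,B_d$ whose law is strictly positive and has perfect map $\G^+$. Let $Z$ be $B_0$ standardized, and let $X_j=(B_j+U_j)/2$ with independent uniform $U_j$. The density of $X$ is a step function whose CI relations are exactly $\ind(\G^+)$. Every function of the binary variable $Z$ is affine in $Z$. Hence this density has the form of the right side of \eqref{eq:latent}, with positive normalized step functions $f_j$ and centred $h_t$ and $\wt h$. For $0<i<m$, let $h_{j_i}$ equal $-1$ when $x_{j_i}<1/2$ and $1$ otherwise, and solve \eqref{eq:htilde} for $h_y$. These functions are centred, and the density of $X$ is $q_{f,h}$.

Now approximate each $f_j$ and $h_j$ by polynomials, boundedly and almost everywhere. Subtract from each approximant the error in its integral over $x_j$, so that it is again normalized or centred. By dominated convergence, each $\Phi_\theta$ converges. This proves \eqref{eq:witness}.

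The same approximation, starting from a binary law with perfect map $\G$, gives normalized polynomials $f_j^\bullet$ with
\begin{align}
\label{eq:witness2}
\Phi_\theta\Big(\prod_jf_j^\bullet\Big)>0\qquad\text{for all }\theta\notin\ind(\G).
\end{align}
This last statement holds for every DAG $\G$. The witnesses are not required to be positive.

\emph{Step 3: interpolation.} Polynomial lists are dense in $\fcns(\G,R)$. Indeed, the Bernstein polynomials of $f_j$ converge uniformly along with each derivative in the regular arguments, and they can be normalized as above. Fix a polynomial $f\in\fcns(\G,R)$ and put
\[
f^\eps=f+\eps(f^\circ-f),\qquad h^\eps=\eps h^\circ,\qquad q^\eps=q_{f^\eps,h^\eps}.
\]
We use the polynomial argument of \citet{meek1997} and \citet{boeken2024}. For $\theta\notin\ind(\G^+)$, the function $\eps\mapsto\Phi_\theta(q^\eps)$ is a polynomial that is nonzero at $\eps=1$. It is therefore nonzero for all sufficiently small $\eps>0$. For such $\eps$ we also have $f_j^\eps>0$ and $|h^\eps_j|<f^\eps_j$. By Step~1, $q^\eps$ is then a strictly positive polynomial density whose CI relations are exactly $\ind(\G^+)$.

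In the same way, \eqref{eq:witness2} shows that $f+\eps(f^\bullet-f)$ has perfect map $\G$ for all small $\eps>0$. Hence the set $O_0$ of $f\in\fcns(\G,R)$ with $P_f\in\cls(\G,R)$ is dense. It is open because each $\Phi_\theta$ is continuous under uniform convergence.

\emph{Step 4: oscillation.} For an integer $N\ge1$, put $s_i(x)=\sqrt2\cos(2\pi Nx_{k_i})$ for $1\le i\le m$, and $s_0=s_{m+1}=1$. Define $F^{\eps,N}_j=f^\eps_j$ for $j\notin T$, and
\begin{align}
\label{eq:osc}
F^{\eps,N}_{j_i}=f^\eps_{j_i}+h^\eps_{j_i}s_is_{i+1}-\int_0^1h^\eps_{j_i}s_is_{i+1}\,dx_{j_i},\qquad0\le i\le m.
\end{align}
These functions are normalized. The factor $s_is_{i+1}$ is bounded by $2$ and involves only free arguments of the mechanism of $j_i$. Thus $F^{\eps,N}-f$ and each of its derivatives in the regular arguments are $O(\eps)$, uniformly in $N$. Given a neighbourhood $\mathcal U$ of $f$ in $\fcns(\G,R)$, we can therefore fix $\eps>0$ so small that Step~3 applies and $F^{\eps,N}\in\mathcal U$ for every $N$.

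Let $p_N=\prod_jF_j^{\eps,N}$. The integral in \eqref{eq:osc} is zero unless $j_i$ is one of the oscillating variables in $s_is_{i+1}$, in which case it is uniformly $O(1/N)$ by integration by parts. Up to a uniform error $O(1/N)$, we therefore have
\[
p_N=\sum_{L\subset\{0,\ldots,m\}}\Big(\prod_{i\in L}h^\eps_{j_i}\prod_{j\notin\{j_i:\,i\in L\}}f^\eps_j\Big)\prod_{i=1}^ms_i^{|L\cap\{i-1,i\}|}.
\]
The last product is a fixed trigonometric polynomial evaluated at $Nx$. The $k_i$ are distinct, $s_i$ has mean zero, and $s_i^2$ has mean one. So its constant term is one if $L$ is empty or equal to $\{0,\ldots,m\}$, and is zero otherwise. By the Riemann--Lebesgue lemma, $\int\psi p_N\to\int\psi q^\eps$ for every integrable $\psi$.

The densities $p_N$ are uniformly bounded, and linear combinations of product functions are dense in $L^1(([0,1]^d)^n)$. As in \citet[Lemma~4.2]{sutherland2026}, it follows that for every fixed $n$,
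\begin{align}
\label{eq:weak}
\E_{p_N}\varphi_n\to\E_{q^\eps}\varphi_n\qquad\text{as }N\to\infty.
\end{align}

\emph{Step 5: category.} For an integer $r\ge1$, let $O_r$ be the set of $f\in\fcns(\G,R)$ such that $\E_{P_f}\varphi_n<1/r$ for some $n\ge r$. It is open, since $f\mapsto\E_{P_f}\varphi_n$ is continuous. To see that it is dense, take a nonempty open set $\mathcal U$, a polynomial $f\in\mathcal U$, and $\eps$ as in Step~4. By hypothesis, $\E_{q^\eps}\varphi_n<1/r$ for some $n\ge r$. By \eqref{eq:weak}, $F^{\eps,N}\in\mathcal U\cap O_r$ for large $N$. Finally, every $f\in\bigcap_{r\ge0}O_r$ satisfies $P_f\in\cls(\G,R)$ and $\liminf_n\E_{P_f}\varphi_n=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plus}]
Note that $\fa(t)\subset\nd(y)$. In particular, $\G^\dagger$ is acyclic.

(a) If $t\notin\pa(y)$, take $u=t$; the path $t\leftarrow0\to y$ is open given $\pa(y)$. Otherwise take $u\in\pa(t)\setminus\pa(y)$; the path $u\to t\leftarrow0\to y$ is open given $\pa(y)$. In both cases $u\in\nd(y)\setminus\pa(y)$, so the triple belongs to $\ind(\G)$.

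(b) We use Fact~\ref{fact:dsep}(b). Fix a triple, let $U$ be the set of vertices that appear in it, and put $A=\An_\G(U)$. Let $\mathsf M$ be the moral graph of $\G$ on $A$. Deleting a vertex outside $U$ and joining all of its neighbours does not change whether the triple is separated. Call this \emph{eliminating} the vertex.

The relevant moral graph for $\G^+$ is $\mathsf M$, with $0$ joined to $\fa(t)$ if $t\in A$ and to $\fa(y)$ if $y\in A$. Each family in $A$ is already a clique in $\mathsf M$. Eliminating $0$ therefore gives $\mathsf M$ with $\fa(t)\cup\fa(y)$ made into a clique if $t,y\in A$, and gives $\mathsf M$ otherwise.

We obtain the same graph from $\G^\dagger$. If $y\notin A$, the ancestral set is $A$ and the moral graph is $\mathsf M$. If $t,y\in A$, the ancestral set is again $A$, and moralization makes $\fa(t)\cup\fa(y)$ into a clique. In the remaining case $y\in A$ and $t\notin A$. Then $t\notin\An(y)$, so $\pa(t)\subset\pa(y)$ because the leak is fatal. The ancestral set is $A\cup\{t\}$, and the moral graph is $\mathsf M$ with $t$ joined to the clique $\fa(y)$. Eliminating $t$ gives $\mathsf M$.
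\end{proof}

\section{Proofs for Section~\ref{sec:struct}}
\label{app:main}

Let $E_n$ be the event that $|\wh J(\theta)-J_{\ell_n}(\theta)|\le\tau/2$ for all $\theta$. Since $2^{\ell_nd}=n^{o(1)}$ and $\tau\ge1/\ell_n$, Lemma~\ref{lem:est}(a) with $\delta=\tau/16$ shows that, under any distribution and for all large $n$,
\begin{align}
\label{eq:event}
\Pr(E_n^c)\le2^{d+1}\exp\Big(-\frac{n}{512\,\ell_n^2\log^2n}\Big)\le\exp(-n/\log^3n).
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) By Lemma~\ref{lem:est}(b), we can choose $\Delta\in(0,1]$ with $\Delta<J(\theta)$ for all $\theta\notin\ind(\G)$, while $J=0$ on $\ind(\G)$. Recall that $\tau\to0$. For large $n$ we therefore have $\tau\le\Delta$ and, on $E_n$, both $\wh J>\Delta$ outside $\ind(\G)$ and $\wh J\le\Delta/2$ on $\ind(\G)$. By Proposition~\ref{prop:disc} and \ref{A2}, $J_{\ell_n}<\tau/2$ on $\core(\G)$ for large $n$. On $E_n$ this gives $\wh J<\tau$ on the core. Proposition~\ref{prop:alg} and \eqref{eq:event} prove \eqref{eq:main}. The almost sure statement follows from the Borel--Cantelli lemma.

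(b) Fix a fatal leak, and let $\varphi_n$ be the conditional probability, given the data, that $\wt\G\approx\G$. Let $Q$ be as in Proposition~\ref{prop:imitate}. By Lemma~\ref{lem:plus}, $Q$ has the perfect map $\G^\dagger$, and $\G^\dagger\not\approx\G$. Thus $Q\in\smooth$, and consistency gives $\E_Q\varphi_n\to0$. Now apply Proposition~\ref{prop:imitate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
(a) The bound \eqref{eq:disc} now holds on all of $\ind(\G)$. As in the previous proof, for large $n$ and on $E_n$ we have $\wh J<\tau$ on $\ind(\G)$ and $\wh J>\tau$ elsewhere. Apply Lemma~\ref{lem:ges}(b) and \eqref{eq:event}.

(b) Fix a leak and a triple $\theta\in\ind(\G)\setminus\ind(\G^+)$ given by Lemma~\ref{lem:plus}(a). Let $Q$ be as in Proposition~\ref{prop:imitate}. Its density is bounded, so it satisfies \ref{A1}. By Lemma~\ref{lem:est}(b) and \eqref{eq:event}, with $Q$-probability tending to one we have $\wh J>\lambda_n$ outside $\ind(\G^+)$. On this event, Lemma~\ref{lem:ges}(a) with $\GK=\G^+$ shows that $\theta\notin\ind(\wh\G_{\lambda_n})$, so $\wh\G_{\lambda_n}\not\approx\G$. The first claim follows from Proposition~\ref{prop:imitate}, with $\varphi_n$ the indicator of $\wh\G_{\lambda_n}\approx\G$. The second follows from the same proposition, with $\varphi_n$ the probability that the test accepts $\theta$.
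\end{proof}

It remains to justify the third comment after Theorem~\ref{thm:main}. Let $P\in\smooth$ have density $p$ and $\ind(P)\ne\emptyset$. Take $f^\bullet$ as in \eqref{eq:witness2} for a complete DAG, and let $Q_\eps$ have density $(1-\eps)p+\eps\prod_jf_j^\bullet$. By the argument in Step~3 of Appendix~\ref{app:lower}, $Q_\eps\in\smooth$ and $\ind(Q_\eps)=\emptyset$ for all small $\eps>0$. Let $W_n$ be the event that the estimator returns a complete graph, which is an error under $P$. Data processing gives
\[
n\KL(Q_\eps\|P)\ge\Pr\nolimits_{Q_\eps}(W_n)\log\frac1{\Pr_P(W_n)}-\log2.
\]
Since $\Pr_{Q_\eps}(W_n)\to1$ for each such $\eps$, and $\KL(Q_\eps\|P)\to0$ as $\eps\to0$, we conclude that $\Pr_P(W_n)\ge e^{-o(n)}$.

\end{document}
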